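# Optimal Linear Convergence in Price Queries for Strongly Convex Multi-Agent Sharing Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work studies sharing problems in which agents with strongly convex, possibly non-smooth costs are coupled through a convex, possibly non-smooth function. The standard conditions for linear convergence make the dual problem strongly concave. We determine the cost of dropping them, measured in price queries, each of which asks the agents to solve their local problems exactly. Suppose that the dual has condition number κ outside a known subspace of dimension r, along which it may be arbitrarily flat. We show that O((r + √κ) log(1/ε)) queries suffice, whereas nesting existing methods multiplies r by √κ. If the subspace is determined by private curvature bounds, a randomized linear preprocessing replaces knowledge of it. For every curvature matrix, the bound with the best choice of r is optimal up to an absolute constant among deterministic price-directed methods, provided that this best value of r + √κ is at least 17 and ε is small. The algorithm communicates over a spanning tree, and computation at the root is not counted.**

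***Index Terms*—Sharing problem, linear convergence, acceleration, cutting planes, oracle complexity.**

## I. Introduction

A connected network of $K$ agents wishes to solve the sharing problem

$$\min_{w_1,\ldots,w_K}\ \sum_{k=1}^K\big(J_k(w_k)+R_k(w_k)\big)+h\Big(\sum_{k=1}^K B_kw_k\Big).\tag{1}$$

Agent $k$ privately holds a strongly convex cost $J_k$, a convex term $R_k$, and a matrix $B_k\in\mathbb R^{E\times Q_k}$. The convex function $h$ is public. Both $R_k$ and $h$ may be non-smooth and may encode constraints.

Alghunaim, Lyu, Yan, and Sayed [1] gave a decentralized algorithm that converges linearly for smooth $J_k$ in two cases. In the first, $h$ is smooth. In the second, every $R_k$ vanishes and $B=[B_1\ \cdots\ B_K]$ has full row rank. Each case makes the dual problem strongly concave [1, Remark 4].

These conditions are fragile. One hard constraint added to a smooth $h$ breaks the first, and one agent with a local constraint breaks the second. We ask what the best linear rate is when the conditions fail in $r$ directions. The answer is that each such direction *adds* a constant number of queries per digit of accuracy.

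### A. Related Works

Li and Lau [2] obtain accelerated decentralized rates under the conditions of [1]. For $R_k=0$ and equality coupling, Yarmoshik *et al.* [3] give an optimal first-order method, and [4] treats mixed affine constraints. In these results the relevant dual has no flat directions, after restriction to the range of $B$ in the case of equality coupling. Error bounds give linear rates for further structured problems [5], but their constants depend on the particular non-smooth functions.

Without any dual curvature, the center-of-gravity method [6], [7] needs $O(E\log(1/\varepsilon))$ queries, which is costly for large $E$. When only $r$ variables are difficult, a known approach runs a cutting-plane method on those variables and an accelerated method on the others [8], [9]. The costs of the two loops multiply. Cuts have also been combined with gradient steps in [10], and used through Steiner points for smooth problems in [11]. We are not aware of an earlier additive bound, even for a single agent.

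Table I summarizes the comparison. The methods in [1]–[3] use gossip and first-order local steps. These are cheaper than the operations in the last three rows.

**TABLE I.** Guarantees for (1) with strongly convex $J_k$.

| Reference | Condition | Guarantee |
|---|---|---|
| [1] | $h$ smooth, or $R_k=0$ and $B$ of full row rank | linear rate |
| [2] | as in [1] | accelerated linear rate |
| [3] | $R_k=0$, equality coupling | optimal linear rate |
| [6], [7] | none | $O(E\log\frac1\varepsilon)$ queries |
| nesting as in [8], [9] | $r\ge1$ known flat directions | $O(r\sqrt\kappa\log^2\frac1\varepsilon)$ queries |
| **This work** | $r$ known flat directions | $O((r+\sqrt\kappa)\log\frac1\varepsilon)$ queries |

### B. Contribution

- We propose a dual accelerated localization algorithm (DALA). It needs $O((r+\sqrt\kappa)\log(1/\varepsilon))$ price queries if the dual grows quadratically outside a known subspace of dimension $r$ (Theorem 1).
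- When that subspace is determined by private curvature matrices, we obtain the same query bound with high probability, at the cost of additional matrix multiplications (Theorem 2).
- We prove a lower bound for deterministic price-directed methods for each fixed curvature matrix, in its own dimension (Theorem 3). For small $\varepsilon$, it matches the upper bound whenever the minimum of $r+\sqrt\kappa$ over the choices of $r$ is at least 17.

Several ingredients are known. We use the linear coupling view of acceleration [12], the fact that exponential weights with a Gaussian prior reproduce gradient descent [13], and cuts near approximate centroids [14]. The preprocessing is a randomized range finder [15]. The lower bound builds on the resisting oracles of [6], [16]. The main new step is a single relative-entropy potential that pays for both the cuts and the accelerated steps.

**Notation:** We write $\|x\|_A^2=x^{\mathsf T}Ax$ and $[t]_+=\max\{t,0\}$. The conjugate of $f$ is $f^*$. The largest and the smallest non-zero singular values of $B$ are $\sigma_{\max}(B)$ and $\underline\sigma(B)$. Relative entropy is denoted by $\mathrm{KL}(\cdot\|\cdot)$. Constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

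## II. Dual Formulation

In this section, we define the query model and the notion of flat directions.

### A. Price Queries

Let $\varphi_k=J_k+R_k$, and let $w$ be the stacked vector of the $w_k$.

**Assumption 1 (Objective Function):** Each $J_k$ is finite and $\nu$-strongly convex. The functions $R_k$ and $h$ are proper, closed, and convex. Some $w$ has $w_k\in\operatorname{ri}\operatorname{dom}R_k$ for all $k$ and $Bw\in\operatorname{ri}\operatorname{dom}h$.

For a price $y\in\mathbb R^E$, define

$$w_k(y)=\arg\min_{w_k}\ \varphi_k(w_k)+y^{\mathsf T}B_kw_k,\qquad g_k(y)=\varphi_k^*(-B_k^{\mathsf T}y).$$

A *price query* at $y$ asks every agent to compute $w_k(y)$ and $g_k(y)$. We write the dual of (1) as a minimization:

$$\min_y\ D(y)=g(y)+h^*(y),\qquad g=\sum_kg_k.\tag{2}$$

By Fenchel duality [17, Section 31], (2) has a solution $y^\star$. The solution of (1) is $w^\star=w(y^\star)$, and $Bw^\star\in\partial h^*(y^\star)$. We put $D^\star=D(y^\star)$.

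Throughout, we assume that positive bounds $L\ge\sigma_{\max}^2(B)/\nu$ and $\rho\ge\|y^\star\|$ are known. The function $g$ is then $L$-smooth, with $\nabla g(y)=-\sum_kB_kw_k(y)$. We call $w$ an *$\varepsilon$-solution* if

$$\nu\|w-w^\star\|^2\le\varepsilon L\rho^2.$$

### B. Flat Directions

Let $M_0,\ldots,M_K\succeq0$ be such that $h^*-\frac12\|\cdot\|_{M_0}^2$ and all $g_k-\frac12\|\cdot\|_{M_k}^2$ are convex. The matrix $M_0$ is public, and agent $k$ knows $M_k$. We call $M=\sum_{k=0}^KM_k$ a *curvature matrix*.

Zero matrices are always admissible. If $h$ is $1/\nu_h$-smooth, we may take $M_0=\nu_hI$. If $R_k=0$ and $J_k$ is $\delta$-smooth, we may take $M_k=B_kB_k^{\mathsf T}/\delta$. Thus both cases of [1] give $M\succ0$.

**Lemma 1 (Dual Gap):** Under Assumption 1, every $y$ satisfies

$$D(y)-D^\star\ge\tfrac\nu2\|w(y)-w^\star\|^2,\qquad D(y)-D^\star\ge\tfrac12\|y-y^\star\|_M^2.$$

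*Proof:* See Appendix A. ■

**Assumption 2 (At Most $r$ Flat Directions):** Numbers $r\in\{0,\ldots,E\}$ and $m\in(0,L]$ are known, and one of the following holds.

**I:** An orthogonal projector $P$ with $\dim\ker P\le r$ is known, and

$$D(y)-D^\star\ge\tfrac m2\|P(y-y^\star)\|^2\quad\text{whenever }D(y)-D^\star\le\tfrac12L\rho^2.\tag{3}$$

**II:** At most $r$ eigenvalues of $M$ are smaller than $m$.

We write $\kappa=L/m$.

**Remark 1:** Every instance satisfies both conditions with $r=E$ and $m=L$. If $M$ is known, Lemma 1 shows that II implies I, with $P$ a spectral projector of $M$.

## III. Proposed Solution

### A. Network Model

**Assumption 3 (Network):** The network is static and undirected, and a rooted spanning tree of depth $d$ is available. In one round, an edge carries one vector in $\mathbb R^E$ and one scalar. The root can evaluate $h^*$ and its proximal map.

As in the spanning-tree method of [18], a price travels down the tree and partial sums travel up. A query therefore gives the root $g(x)$ and $\nabla g(x)$ in $2d$ rounds. The root can then form

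$$x^+=\operatorname{prox}_{h^*/L}\big(x-\nabla g(x)/L\big),\qquad G=L(x-x^+).$$

By [19, Lemma 2.3], for all $v\in\mathbb R^E$,

$$D(v)\ge D(x^+)+G^{\mathsf T}(v-x)+\|G\|^2/(2L).\tag{4}$$

If $G=0$, then $x^+$ is optimal and we stop. We disregard this case below.

### B. Dual Accelerated Localization Algorithm

The root stores its best price $y$ and a probability density $\pi$ on $\mathbb R^E$. The density describes where the solution may lie.

---

**Algorithm 1: Dual Accelerated Localization Algorithm (DALA).**

**Setting:** Let

$$N=r+\sqrt\kappa,\quad\omega=\lceil512\sqrt\kappa\rceil,\quad\alpha_j=\frac{2^jN}{\omega L\rho^2},\quad\beta_j=\alpha_j\omega m.$$

Query $0$ and $0^+$. Set $y=0^+$ and $\pi=\mathcal N(0,(\rho^2/N)I)$.

**For epochs $j=0,1,\ldots$:**

*Restart.* Replace $\pi$ by the law of $(I-P)Y+P(y+\beta_j^{-1/2}Z)$, where $Y\sim\pi$ and $Z\sim\mathcal N(0,I)$ are independent.

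*Repeat the following until the epoch contains $4\omega$ full steps:*

1. Let $\bar z$ and $\Sigma$ be the mean and covariance of $\pi$. Choose $z$ with $\|z-\bar z\|_{\Sigma^{-1}}\le1/128$.
2. Query $x=(\omega y+z)/(\omega+1)$, form $x^+$ and $G$, and query $x^+$.
3. Choose $s$ with $\|G\|_\Sigma\le s\le2\|G\|_\Sigma$, and set
$$b=G^{\mathsf T}(x-z),\qquad c=\omega\|G\|^2/(2L).$$
4. If $2\alpha_js^2>c$ and $b<s/32$, make a *cut*:
$$\pi(v)\leftarrow\pi(v)\exp\big(-32[G^{\mathsf T}(v-x)]_+/s\big).$$
Otherwise make a *tilt* with $\mu=\min\{\alpha_j,1/(64s)\}$:
$$\pi(v)\leftarrow\pi(v)\exp(-\mu G^{\mathsf T}v).$$
Normalize $\pi$. The step is *full* if it is a tilt with $\mu=\alpha_j$.
5. If $D(x^+)<D(y)$, set $y=x^+$.

**Output:** Agent $k$ returns $w_k(y)$.

---

**Remark 2 (Intuition):** Tilting a Gaussian moves its mean by a gradient step, so the tilts act as an accelerated method. That method is in difficulty only when $\pi$ is too wide along $G$. In this case either the objective falls or a cut removes a constant fraction of the mass. A restart keeps the marginal of $\pi$ on $\ker P$, so the work of the cuts is never repeated. This is why the two costs add.

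**Remark 3 (Computation):** Products and marginals of log-concave functions are log-concave [20, Section 5], so $\pi$ stays log-concave. Steps 1 and 3 need its moments only to constant relative accuracy, which permits estimation by sampling. With exact moments, DALA is deterministic. We do not count this computation, and the constants are not optimized.

## IV. Linear Convergence Results

### A. Auxiliary Results

**Lemma 2 (Log-Concave Variables):** Let $\xi$ be a real log-concave random variable with mean zero and variance one. Then $\Pr(\xi\ge1/4)\ge e^{-1}-1/4$, and $\log\mathbb Ee^{t\xi}\le t^2$ for $|t|\le1/8$.

*Proof:* See Appendix A. ■

In particular, every tilt in Algorithm 1 can be normalized.

**Lemma 3 (One Step):** In epoch $j$, let $\gamma$ be a non-degenerate Gaussian with mean $y^\star$ and covariance at most $\beta_j^{-1}I$. Suppose that

$$V=\mathrm{KL}(\gamma\|\pi)+2\alpha_j\omega\,(D(y)-D^\star)$$

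is finite, and let primes denote values after one step. A full step satisfies

$$V'\le V-\alpha_j(D(y')-D^\star)+2^{-16}.$$

Every other step satisfies $V'\le V-2^{-13}$.

*Proof:* See Appendix B. ■

### B. Linear Convergence of DALA

**Theorem 1 (Linear Convergence I):** Let Assumptions 1, 2-I, and 3 hold. For every $S\ge1$, DALA completes $S$ epochs with at most $2^{16}(r+\sqrt\kappa)S$ price queries, and then

$$\tfrac\nu2\|w(y)-w^\star\|^2\le D(y)-D^\star\le(2/3)^SL\rho^2.\tag{5}$$

For $\varepsilon\le1/2$, it therefore finds an $\varepsilon$-solution in $O(d(r+\sqrt\kappa)\log(1/\varepsilon))$ rounds. The bound on $D(y)-D^\star$ holds for any convex $L$-smooth $g$ for which (2) has a solution of norm at most $\rho$ satisfying (3).

*Proof:* See Appendix C. ■

The next result does not require any agent to know $M$ or its eigenvectors.

**Theorem 2 (Linear Convergence II):** Let Assumptions 1, 2-II, and 3 hold. Let $\kappa_M\ge1$ be known with $M\preceq\kappa_MmI$, and let $\varepsilon,p\in(0,1/2]$. A randomized preprocessing followed by DALA returns an $\varepsilon$-solution with probability at least $1-p$. It uses $O((r+\sqrt\kappa)\log(1/\varepsilon))$ price queries and

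$$O\Big(d(r+\sqrt\kappa)\log\frac1\varepsilon+(d+r)\sqrt{\kappa_M}\,\log\frac E{p\varepsilon}\Big)\tag{6}$$

rounds. The second term pays for multiplications by the matrices $M_k$.

*Proof:* See Appendix D. ■

### C. Optimality

Let $\lambda_1\le\cdots\le\lambda_E$ be the eigenvalues of $M$. With the conventions $\lambda_{E+1}=\infty$ and $L/0=\infty$, define

$$N^\star=\min_{0\le r\le E}\left\{r+\sqrt{\frac L{\min\{\lambda_{r+1},L\}}}\right\}.\tag{7}$$

Let $\mathcal P(M,L,\rho)$ be the class of instances that satisfy Assumption 1 and admit the curvature matrix $M$ and the bounds $L,\rho$. A *price-directed method* knows $M$ and all problem data except the $R_k$. It learns about the $R_k$ through price queries, sees every individual response, and may return any vector.

**Theorem 3 (Lower Bound):** Fix $M\succeq0$, $L$, and $\rho$ with $N^\star\ge17$, and let $n=\lfloor N^\star/17\rfloor$. A deterministic price-directed method that finds an $\varepsilon$-solution of every instance in $\mathcal P(M,L,\rho)$ needs, in the worst case, at least

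$$\frac n{10}\log_2\frac1{2^{28}n^4\varepsilon}$$

price queries.

*Proof:* See Appendix E. ■

Combining Theorems 1 and 3 with Remark 1 gives the following.

**Corollary 1:** If $N^\star\ge17$ and $\varepsilon\le(2^{28}n^4)^{-2}$, the deterministic price-query complexity of $\mathcal P(M,L,\rho)$ is

$$\boxed{\Theta\big(N^\star\log(1/\varepsilon)\big).}$$

The choice $r=0$ in (7) gives the accelerated rate, and $r=E$ gives the cutting-plane rate. An intermediate choice can be better than both by an arbitrarily large factor.

## V. Examples

We apply the bounds to three settings outside the conditions of [1]. No simulations are reported.

### A. Regression With Side Constraints

Let $h(x_1,x_2)=h_1(x_1)+h_2(x_2)$, where $h_1$ is a $1/\nu_h$-smooth loss and $h_2$ imposes a convex constraint on $x_2\in\mathbb R^r$. The regularizers $R_k$ and the matrix $B$ are arbitrary. Assumption 2-I holds with a coordinate projector and $m=\min\{\nu_h,L\}$. Theorem 1 gives $O(r+1+\sqrt{L/\nu_h})$ queries per digit.

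### B. A Few Constrained Agents

Let the $J_k$ be $\delta$-smooth and let $h$ be arbitrary. Let $B_{\mathcal I}$ collect the matrices of the agents with $R_k\ne0$. We may take $M=(BB^{\mathsf T}-B_{\mathcal I}B_{\mathcal I}^{\mathsf T})/\delta$.

On $\operatorname{range}B\cap\ker B_{\mathcal I}^{\mathsf T}$, we have $\|y\|_M^2\ge\underline\sigma^2(B)\|y\|^2/\delta$. By the min–max principle, Theorem 2 applies with

$$r=E-\operatorname{rank}B+\operatorname{rank}B_{\mathcal I},\qquad\kappa_M=\frac{\sigma_{\max}^2(B)}{\underline\sigma^2(B)},\qquad\kappa=\frac\delta\nu\kappa_M.$$

The setting of [1, Theorem 2] has $r=0$.

### C. A Few Agents Without Strong Convexity

Now let the agents in a set $\mathcal I$ be merely convex, and let the root know $B_{\mathcal I}$, of rank $r'$. Suppose that $h^*+\sum_{k\notin\mathcal I}g_k-\frac m2\|P\cdot\|^2$ is convex for a known projector $P$ with $\dim\ker P\le r$.

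Add $\frac\eta2\|w_k\|^2$ to the costs in $\mathcal I$, where $0<\eta\le\nu$. The regularized solution is within $\frac\eta2\|w^\star\|^2$ of optimal in objective value, for any solution $w^\star$ of (1). Suppose that the regularized dual has a solution of norm at most $\rho$.

Change variables to $H^{1/2}y$, where $H=I+B_{\mathcal I}B_{\mathcal I}^{\mathsf T}/(\eta L)$. The smooth part becomes $L$-smooth, and $\rho^2$ grows by a factor of at most $2\nu/\eta$. The positive semidefinite matrix $H^{-1/2}PH^{-1/2}$ fixes every vector of $\operatorname{range}P\cap\ker B_{\mathcal I}^{\mathsf T}$, so it dominates the projector onto that subspace.

If the root can evaluate the proximal map of $h^*$ in the metric $H$, Theorem 1 gives an $\varepsilon$-solution of the regularized problem in $O\big((r+r'+\sqrt\kappa)\log\frac\nu{\eta\varepsilon}\big)$ queries.

## VI. Conclusion

For strongly convex sharing problems, the smoothness and rank conditions of [1] correspond to the choice $r=0$ in (7). When they fail, the flat dual directions add to the accelerated query complexity, and Corollary 1 shows that the resulting bound is tight. The lower bound concerns queries, not communication rounds. We leave open whether the preprocessing term in (6) is necessary, and whether the additive bound holds with gossip and inexact local solves.

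## Appendix A
## Proofs of Lemmas 1 and 2

Strong convexity of the local problems gives

$$g(y)\ge-\sum_k\varphi_k(w_k^\star)-y^{\mathsf T}Bw^\star+\tfrac\nu2\|w(y)-w^\star\|^2.$$

The first two terms on the right equal $g(y^\star)-(y-y^\star)^{\mathsf T}Bw^\star$. Adding $h^*(y)\ge h^*(y^\star)+(y-y^\star)^{\mathsf T}Bw^\star$ proves the first inequality of Lemma 1. The second is the subgradient inequality for the convex function $D-\frac12\|\cdot\|_M^2$, which has subgradient $-My^\star$ at $y^\star$.

For Lemma 2 we use three facts from [20, Section 5]: $\Pr(\xi\ge0)\ge1/e$, the density of $\xi$ is at most one, and $\Pr(|\xi|>t)\le e^{1-t}$. The first two give the probability bound. The third gives $\mathbb E|\xi|^k\le e\,k!$. Hence, for $|t|\le1/8$,

$$\mathbb Ee^{t\xi}\le1+\frac{t^2}2+\frac{e|t|^3}{1-|t|}\le1+t^2.\qquad■$$

## Appendix B
## Proof of Lemma 3

Write $\alpha=\alpha_j$, $\beta=\beta_j$, $s_0=\|G\|_\Sigma$, and $\Delta'=D(y')-D^\star$. Since $D(y')\le D(x^+)$, inequality (4) at $v=y^\star$ gives

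$$G^{\mathsf T}(y^\star-x)\le-\Delta'\le0.\tag{8}$$

Since $\omega(y-x)=x-z$, inequality (4) at $v=y$ and step 5 give

$$\omega\,(D(y)-D(y'))\ge[b+c]_+.\tag{9}$$

If $\pi'$ is proportional to $\pi e^{-\psi}$, then

$$\mathrm{KL}(\gamma\|\pi')-\mathrm{KL}(\gamma\|\pi)=\mathbb E_\gamma\psi+\log\mathbb E_\pi e^{-\psi}.\tag{10}$$

For $Y\sim\pi$, Lemma 2 applies to $\xi=G^{\mathsf T}(Y-\bar z)/s_0$. Step 1 ensures that $|G^{\mathsf T}(z-\bar z)|\le s_0/128$.

*Cuts.* Put $a=\|G\|/\sqrt\beta$. The condition $2\alpha s^2>c$ implies

$$s^2>\frac{\omega\|G\|^2}{4\alpha L}=\frac{\omega^2a^2}{4\kappa}\ge(256a)^2.$$

Under $\gamma$, the variable $G^{\mathsf T}(v-x)$ is Gaussian. Its mean is non-positive by (8), and its standard deviation is at most $a$. Therefore

$$\mathbb E_\gamma\psi\le\frac{32a}{s\sqrt{2\pi}}\le\frac1{20}.$$

Under $\pi$, the condition $b<s/32\le s_0/16$ gives

$$G^{\mathsf T}(Y-x)=s_0\xi+G^{\mathsf T}(\bar z-z)-b\ge s_0(\xi-1/8).$$

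On the event $\xi\ge1/4$ this is at least $s/16$, so $\psi\ge2$ there. Since $\psi\ge0$ everywhere,

$$\log\mathbb E_\pi e^{-\psi}\le-(e^{-1}-1/4)(1-e^{-2})\le-1/10.$$

The objective term of $V$ does not increase. By (10), $V'\le V-1/20$.

*Tilts.* Since $\mu s_0\le1/64$, Lemma 2 and (8) bound the right side of (10) by

$$\mu G^{\mathsf T}(y^\star-\bar z)+\mu^2s^2\le-\mu\Delta'+\mu b+\mu s/128+\mu^2s^2.$$

By (9) and $\mu\le\alpha$, the objective term of $V$ decreases by at least

$$2\alpha[b+c]_+\ge\mu(b+c)+\mu[b]_+.$$

A tilt occurs only if $c\ge2\alpha s^2$ or $b\ge s/32$. In either case $c+[b]_+\ge2\mu s^2$. Combining these bounds yields

$$V'-V\le-\mu\Delta'+\mu s/128-\mu^2s^2.$$

The last two terms always sum to at most $2^{-16}$, which proves the claim for full steps. For any other tilt, $\mu s=1/64$, and they sum to $-2^{-13}$. ■

## Appendix C
## Proof of Theorem 1

Fix $S$. For $0\le j\le S$, define

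$$\gamma_j=\mathcal N\Big(y^\star,\ \beta_j^{-1}P+2^{-S}\frac{\rho^2}N(I-P)\Big).$$

Since $\beta_j^{-1}=2^{-j}\kappa\rho^2/N$, this covariance is at most $\beta_j^{-1}I$. All the $\gamma_j$ have the same marginal on $\ker P$.

At the start of epoch $j$, let $\Delta_j=D(y)-D^\star$. Let $U_j$ be the relative entropy of that common marginal with respect to the marginal of $\pi$ on $\ker P$. The restart does not change $U_j$.

Inequality (4) at $x=0$ and $v=y^\star$, and the formula for the relative entropy of two Gaussians, give

$$\Delta_0\le\tfrac12L\rho^2,\qquad U_0\le\tfrac12(N+rS).\tag{11}$$

The value $D(y)$ never increases, so (3) applies at every restart.

After the restart, both $\gamma_j$ and $\pi$ are product measures on $\ker P\times\operatorname{range}P$. Their second factors are Gaussians with the same covariance. By (3),

$$\mathrm{KL}(\gamma_j\|\pi)=U_j+\tfrac{\beta_j}2\|P(y-y^\star)\|^2\le U_j+\alpha_j\omega\Delta_j.$$

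Thus the potential of Lemma 3, with $\gamma=\gamma_j$, starts the epoch at a value of at most $U_j+3\alpha_j\omega\Delta_j$. It is non-negative, so the number $n_j$ of non-full steps in the epoch is finite.

Taking marginals cannot increase relative entropy. Hence the potential ends the epoch at a value of at least $U_{j+1}+2\alpha_j\omega\Delta_{j+1}$. Each of the $4\omega$ full steps has $D(y')-D^\star\ge\Delta_{j+1}$. Summing Lemma 3 over the epoch and using $6\alpha_j=3\alpha_{j+1}$, we obtain

$$U_{j+1}+3\alpha_{j+1}\omega\Delta_{j+1}+2^{-13}n_j\le U_j+3\alpha_j\omega\Delta_j+2^{-14}\omega.$$

We sum over $j<S$ and use (11), $U_S\ge0$, and $2^{-14}\omega\le\sqrt\kappa/2$:

$$\frac{3\cdot2^SN}{L\rho^2}\Delta_S+2^{-13}\sum_{j<S}n_j\le N\Big(2+\frac S2\Big).\tag{12}$$

It follows that $\Delta_S\le\frac16(4+S)2^{-S}L\rho^2\le(2/3)^SL\rho^2$. Together with Lemma 1, this proves (5).

Each step uses two queries, and initialization and output use three. By (12) and $\omega\le513\sqrt\kappa$, the total is at most

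$$3+2\big(4\omega S+2^{13}N(2+S/2)\big)\le2^{16}NS.$$

The bound on $\Delta_S$ used only (3), (4), and $\|y^\star\|\le\rho$, which proves the last assertion. ■

## Appendix D
## Proof of Theorem 2

If $r=0$, Theorem 1 applies with $P=I$. Assume $r\ge1$.

*A polynomial filter.* Let $n=\lceil2\sqrt{\kappa_M}\rceil\le3\sqrt{\kappa_M}$. For $\lambda=\kappa_Mm\sin^2\theta$, put

$$u(\lambda)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2=1-\frac2{n^2}\sum_{i,k=1}^n\sin^2((i-k)\theta).$$

This is a polynomial of degree $n-1$ in $\lambda$, with values in $[0,1]$ on $[0,\kappa_Mm]$. The first expression gives $u(\lambda)\le1/4$ for $\lambda\ge m$. The second, with $|\sin k\theta|\le|k\sin\theta|$, gives

$$1-u(\lambda)\le\tfrac13n^2\sin^2\theta\le3\lambda/m.$$

Let $q(\lambda)$ be the probability that a binomial variable with parameters $l$ and $u(\lambda)$ is at least $l/2$. This is a polynomial of degree at most $ln$. The inequalities of Hoeffding and Markov give, on $[0,\kappa_Mm]$,

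$$0\le q(\lambda)\le e^{-l/8}\ \text{ for }\lambda\ge m,\qquad(1-q(\lambda))^2\le2(1-u(\lambda))\le6\lambda/m.\tag{13}$$

*The projector.* The root draws a standard Gaussian matrix $\Omega\in\mathbb R^{E\times r}$, and the network computes $q(M)\Omega$. Let $P$ project onto the orthogonal complement of its range. Then $\dim\ker P\le r$.

Let the columns of $W$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $M$. Put

$$T_1=q(M)WW^{\mathsf T},\qquad T_2=q(M)-T_1,\qquad\Gamma=W^{\mathsf T}\Omega.$$

Then $\|T_2\|\le e^{-l/8}$, $T_1=T_1\Omega\Gamma^{-1}W^{\mathsf T}$, and $PT_1\Omega=-PT_2\Omega$. Consequently,

$$\|Pq(M)\|\le e^{-l/8}\big(1+\|\Omega\|\,\|\Gamma^{-1}\|\big).$$

By Markov's inequality, $\|\Omega\|^2\le2Er/p$ except with probability $p/2$. The norm of each row of $\Gamma^{-1}$ is the reciprocal of the distance from one column of $\Gamma$ to the span of the others. That distance is distributed as $|\mathcal N(0,1)|$. A union bound gives $\|\Gamma^{-1}\|\le2r^{3/2}/p$ except with probability $p/2$.

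Hence some $l=O(\log(E/(p\varepsilon)))$ ensures $\|Pq(M)\|^2\le\varepsilon$ with probability at least $1-p$. On this event, (13) gives

$$\|Pv\|^2\le2\|(I-q(M))v\|^2+2\varepsilon\|v\|^2\le\frac{12}m\|v\|_M^2+2\varepsilon\|v\|^2.$$

With $\eta=\varepsilon L/2$, it follows that $M+\eta I\succeq(m/12)P$.

*Applying DALA.* Let $D_\eta=D+\frac\eta2\|\cdot\|^2$. Its smooth part is $2L$-smooth, and its minimizer has norm at most $\rho$. By the argument of Lemma 1, it satisfies (3) with constant $m/12$. Theorem 1 finds $y$ with $D_\eta(y)-\min D_\eta\le\varepsilon L\rho^2/4$ in $O((r+\sqrt\kappa)\log(1/\varepsilon))$ queries. We stop at this budget in any case.

Since $\min D_\eta\le D^\star+\varepsilon L\rho^2/4$, we have $D(y)-D^\star\le\varepsilon L\rho^2/2$. By Lemma 1, $w(y)$ is an $\varepsilon$-solution.

Finally, computing $q(M)\Omega$ takes at most $ln$ products of $M$ with an $E\times r$ matrix. Pipelining the columns along the tree performs each product in at most $2(d+r)$ rounds. This proves (6). ■

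## Appendix E
## Proof of Theorem 3

**Lemma 4:** Let $f$ be finite and convex, let $A$ and $A'$ be affine, and fix $y$. Define

$$\Phi(A)=\min_x\ \max\{f(x),A(x)\}+\tfrac L2\|x-y\|^2,$$

with minimizer $\hat x$. If $\Phi(A')\le\Phi(A)$, then

$$A'(\hat x)\le\max\{f(\hat x),A(\hat x)\}+\|\nabla A'-\nabla A\|^2/(2L).$$

*Proof:* By the optimality condition, there is $\tau\in[0,1]$ such that $\hat x$ minimizes $(1-\tau)f+\tau A+\frac L2\|\cdot-y\|^2$ with value $\Phi(A)$. If $\tau>0$, strong convexity gives

$$\Phi(A')\ge\Phi(A)+\tau(A'-A)(\hat x)-\tau^2\|\nabla A'-\nabla A\|^2/(2L),$$

and the claim follows. If $\tau=0$, then $\Phi(A')\le\Phi(A)$ forces the minimizer for $A'$ to be $\hat x$, with $A'(\hat x)\le f(\hat x)$. ■

*The instances.* Since $N^\star\le E+1$, we have $n\le E$. Taking $r=n-1$ in (7) shows that

$$\lambda_n\le m:=L/(256n^2).$$

We work in an orthonormal eigenbasis of $M$. Let $M'$ be diagonal with entries $\max\{\lambda_i,m\}$, and let $h^*=\frac12\|\cdot\|_{M'}^2$.

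For a finite polyhedral convex function $f$ of the first $n$ coordinates, set $J_1=\|\cdot\|^2/(2L)$, $R_1=f^*$, and $B_1=-I$. The other agents have the same quadratic cost, $R_k=0$, and $B_k=0$. Then $\nu=1/L$, $M$ is a curvature matrix, and

$$g(y)=\min_x\ f(x)+\tfrac L2\|x-y\|^2,\qquad w_1(y)=\nabla g(y).\tag{14}$$

A response is thus determined by the minimizer in (14) and the value of $f$ there. From now on we work in $\mathbb R^n$.

Suppose that the method makes at most $T$ queries, and let $S=\lceil T/n\rceil$. By adding queries, we may assume that it makes $nS$. Put

$$\bar m=\frac{mL}{m+L},\qquad\ell_j=\frac{\rho\,32^{-j}}{4\sqrt n},\qquad H_j=128\,\bar mn\ell_j^2.$$

Level $j\in\{0,\ldots,S\}$ has a center $o_j$, a sign vector $\sigma\in\{\pm1\}^n$, and an ordering $k_1,\ldots,k_n$ of the coordinates. The signs and the ordering depend on $j$. Starting from $o_0=0$ and $a_0=0$, define

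$$o_{j+1}=o_j-3\ell_j\sigma,\qquad a_{j+1}(x)=a_j(x)+3\bar m\ell_j\,\sigma^{\mathsf T}(x-o_{j+1}).$$

Then $\nabla a_j=-\bar mo_j$. With $\xi=(x-o_j)/\ell_j$, let

$$F_j(x)=\max\Big\{\|\xi\|_\infty-4,\ \max_{1\le i\le n}\big(\sigma_{k_i}\xi_{k_i}+2-i/n\big)\Big\},\qquad f_j=a_j+H_jF_j.$$

The hard function is $f=\max\{f_0,\ldots,f_S,a_{S+1}\}$.

*Later levels are small.* Let $t_j(x)=\|x-o_{j+1}\|_\infty/\ell_j$. The definitions give

$$t_j-7\le F_j\le t_j-1,\qquad t_{j+1}\le32t_j+3,\qquad|a_{j+1}-a_j|\le\tfrac3{128}H_jt_j.$$

We claim that every $\phi\in\{f_{j+1},\ldots,f_S,a_{S+1}\}$ satisfies

$$|\phi-a_j|\le H_j(t_j+1)/17.\tag{15}$$

This is immediate for $j=S$. For $j<S$, the bound $|F_{j+1}|\le t_{j+1}+7$ and backward induction give

$$|\phi-a_{j+1}|\le H_{j+1}(t_{j+1}+7)\le H_j(32t_j+10)/1024.$$

Adding $\frac3{128}H_jt_j$ proves (15), because $7/128<1/17$.

*The solution.* At $o=o_{S+1}$ we have $t_j\le3/31$ for all $j$. Hence

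$$f_j(o)\le a_j(o)-0.9H_j<a_{S+1}(o),$$

where the last step uses (15). Thus $\nabla f(o)=-\bar mo$. By (14), the point $y^\star=Lo/(m+L)$ satisfies $\nabla g(y^\star)=-\bar mo=-my^\star$, so it minimizes $D$. Therefore

$$w_1^\star=-\bar mo,\qquad\|y^\star\|\le3\sqrt n\sum_j\ell_j\le\rho.$$

Every choice of signs and orderings thus gives an instance in $\mathcal P(M,L,\rho)$.

*The adversary.* For $j<S$, the $j$-th block of $n$ queries fixes level $j$. Consider the $i$-th query $y$ of this block. Let $\tilde f$ be the maximum of $f_0,\ldots,f_{j-1}$, the function $a_j+H_j(\|\xi\|_\infty-4)$, and the $i-1$ affine pieces already chosen at level $j$. The candidates for the next piece are

$$A=a_j+H_j(\pm\xi_k+2-i/n),$$

where $k$ ranges over the coordinates not yet used at this level. Choose a candidate that maximizes $\Phi(A)$ in Lemma 4, applied to $\tilde f$. Answer the query using $\hat f=\max\{\tilde f,A\}$ in (14), and let $\hat x$ be the minimizer.

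The final function satisfies $f\ge\hat f$. The answer is therefore correct for $f$ provided that $f(\hat x)=\hat f(\hat x)$, which we now verify.

By Lemma 4, every candidate $A'$ satisfies

$$A'(\hat x)\le\hat f(\hat x)+\frac{2H_j^2}{L\ell_j^2}\le\hat f(\hat x)+\frac{H_j}n.\tag{16}$$

Each later piece of level $j$ is a present candidate lowered by at least $H_j/n$. It therefore does not exceed $\hat f$ at $\hat x$.

Next, average $A(\hat x)\le\hat f(\hat x)$ with (16) for the candidate that has the same coordinate and the opposite sign. This gives $\hat f(\hat x)\ge a_j(\hat x)+H_j/2$. Hence, at $\hat x$,

$$\hat f-a_j\ge H_j\max\{\tfrac12,\|\xi\|_\infty-4\}\ge H_j\frac{\|\xi\|_\infty+4}{17}\ge H_j\frac{t_j+1}{17}.$$

By (15), neither a later level nor $a_{S+1}$ exceeds $\hat f$ at $\hat x$. All answers are thus correct, however level $S$ is chosen.

*Conclusion.* Take the signs at level $S$ all positive or all negative. The method returns the same vector $w$ on both instances, while their solutions are $6\bar m\ell_S\sqrt n$ apart. On one of them,

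$$\|w-w^\star\|\ge\tfrac34\bar m\rho\,32^{-S}\ge\frac{L\rho\,32^{-S}}{512n^2}.$$

An $\varepsilon$-solution therefore requires $\varepsilon\ge2^{-10S-18}n^{-4}$. Since $S\le T/n+1$, the theorem follows. ■
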